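# Dimension-free escape from third-order saddle points with stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a third-order saddle the gradient vanishes, the Hessian is positive semidefinite, and the loss decreases only through its cubic term. Jin, Netrapalli, Ge, Kakade and Jordan asked what it costs a gradient method to avoid such points, and expected the overhead to be more than logarithmic. We show that it is polylogarithmic. An approximate third-order stationary point can be found with $\tilde O(\varepsilon^{-3})$ stochastic first-order queries, with $\tilde O(n+\sqrt n\,\varepsilon^{-2})$ queries for a sum of $n$ losses, and with $\tilde O(\varepsilon^{-5/3})$ exact queries. These are the best known rates for finding a small gradient alone. If the third derivative is bounded in Frobenius norm, the dimension also disappears from the tolerance.

Under the same hypotheses, perturbed gradient descent with small constant or decreasing noise can need a number of steps that is exponential in the dimension.

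## 1 Introduction

### 1.1 Degenerate saddle points

The standard remedy for saddle points of a loss $f:\mathbb R^d\to\mathbb R$ is *perturbed gradient descent*,
$$
w_{k+1}=w_k-\alpha_k\nabla f(w_k)+\sqrt{2\alpha_k\tau_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I)\ \text{i.i.d.},\tag{1}
$$
with step sizes $\alpha_k$ and temperatures $\tau_k$. It reaches a point with a small gradient and an almost positive semidefinite Hessian. The cost exceeds that of reaching a small gradient by only a polylogarithmic factor [15].

Such a point may still be a saddle, as the origin is for $x^3$. The next necessary condition for a minimum is that the cubic form $\nabla^3f$ vanishes on the kernel of the Hessian. To make this quantitative, let $S_\lambda(w)$ be the span of the eigenvectors of $\nabla^2f(w)$ with eigenvalue at most $\lambda$, and put
$$
t_\lambda(w):=\max\{\nabla^3f(w)[u,u,u]:u\in S_\lambda(w),\ |u|\le1\}.
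$$
Anandkumar and Ge [3] gave a polynomial-time method that uses the whole tensor $\nabla^3f$. Their criterion compares its squared Frobenius norm on $S_\lambda$ with $d^3L\lambda$, where $L$ is a Lipschitz constant of $\nabla^3f$.

Jin et al. [15] asked whether variants of gradient descent can do the same efficiently, and with what overhead. They considered a logarithmic overhead unlikely. We show that a first-order method achieves polylogarithmic overhead, even with stochastic gradients, and that iteration (1) does not.

### 1.2 Filtered noise

The following calculation is heuristic. Let $H$ and $T$ be the second and third derivatives at a saddle $w$, and let $u\in S_\lambda$ attain $t=t_\lambda(w)$. Gaussian noise $\eta$ in the weights changes the gradient to
$$
\nabla f(w+\eta)\approx\nabla f(w)+H\eta+\tfrac12T[\eta,\eta].
$$
The mean of the last term is proportional to the gradient of $\operatorname{tr}\nabla^2f$. It may vanish at a saddle, as it does for $x^3-3xy^2$.

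The fluctuation of this term is more useful. It can be isolated as $\zeta=T[\eta,\eta']$, with independent standard Gaussians $\eta,\eta'$. Its total variance is $\|T\|_F^2$, and its variance along $u$ is at least $t^2$. Its correlation with $u$ is therefore at least of order $t/\|T\|_F$, in any dimension. White noise has correlation $d^{-1/2}$.

Now remove the stiff components of either vector with a resolvent of $H$, and move a distance $R=\sqrt{\lambda/L}$ along the result, in both directions. On average the loss rises by $O(\lambda R^2)$. The curvature along $u$ changes by $\pm Rt$ times the correlation. If this change is much larger than $\lambda$, one of the two points has negative curvature, and following it gains more than the move cost.

**Informal Theorem A.** *Suppose the sampled losses have third derivatives of Frobenius norm at most $\varrho$. A first-order method finds a point with $|\nabla f|\le\varepsilon$, with $\nabla^2f\succeq-\lambda_0I$ for $\lambda_0=(L\varepsilon^2)^{1/3}$, and with*
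$$
t_\lambda^2\lesssim\min\{dL\lambda,\ \varrho\sqrt{L\lambda}\}\qquad\text{for all }\lambda\ge\lambda_0 .
$$
*Up to logarithms, it uses $\varepsilon^{-3}$ stochastic queries, $n+\sqrt n\,\varepsilon^{-2}$ finite-sum queries, or $\varepsilon^{-5/3}$ exact queries.*

The first entry of the minimum needs no control of $\varrho$. Since $\|T\|_F\le d\|T\|$, it already gives the criterion of [3] up to constants. The second entry does not contain the dimension.

### 1.3 Persistent noise

Write $w=(x,y)\in\mathbb R\times\mathbb R^m$ and $q=|y|^2/\sqrt m$, and consider
$$
P=\tfrac13x^3+\tfrac14x^4+qx^2+q^3.\tag{2}
$$
The origin is a third-order saddle at the bottom of the shallow valley $\{x=0\}$. A barrier of height about $\frac43q^3$ separates the valley from the minimizer, so the valley is open only near $q=0$.

Again we argue heuristically. Under (1), the mean change of $q$ along the valley is proportional to $2m\tau-12q^3$. The noise thus holds $q^3$ near $m\tau/6$, where the barrier is of order $m$ times the temperature. Cooling does not improve this ratio.

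**Informal Theorem B.** *There is a loss without spurious local minima, with all constants independent of $d$, on which (1) needs $e^{\Omega(d)}$ steps to reach a point as in Theorem A for a fixed $\varepsilon$. This holds for every small nonincreasing temperature schedule.*

### 1.4 Contributions

1. We obtain third-order stationarity at the best known first-order rates in the stochastic, finite-sum and exact models (Theorem 4.1).
2. Under a Frobenius bound, neither the query count nor the tolerance is polynomial in the dimension. Section 5 applies this to two-layer networks.
3. We prove an exponential lower bound for perturbed gradient descent (Theorem 4.4).
4. We show that our tolerance is the level below which a single escape starts to require many queries (Proposition A.1).

## 2 Related Work

**Strict saddles.** Noise leads to second-order stationary points in polynomial time [13, 15], whereas plain gradient descent may take exponential time [9]. Allen-Zhu and Li [2] find negative curvature from gradients alone. Long two-sided curvature steps under third-order smoothness appear in [6, 23]. None of these results controls $t_\lambda$.

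**Higher-order stationarity.** After [3], tensor methods were developed for arbitrary order [7] and with subsampling [18]. They use derivatives of order three or more. Exit from a neighbourhood of a degenerate saddle under noise is studied in [24]. Furman et al. [11] connect saddles of high order with hardness of learning. We know of no published third-order guarantee whose gradient complexity is polylogarithmic in $d$.

**First-order rates.** The benchmarks $\varepsilon^{-3}$ and $n+\sqrt n\,\varepsilon^{-2}$ are due to Fang et al. [10], and $\varepsilon^{-5/3}$ is due to Carmon et al. [6]. The first two are optimal under mean-square smoothness [4, 10], a weaker hypothesis than ours. We use the gradient estimator of [10], including its device of cutting a long step into short ones.

**Noise-induced drift.** Slow motion of noisy iterations along a valley is analysed in [5, 17, 20], and this mechanism drives Theorem 4.4. Shalova, Schlichting and Peletier [20] separate the second-order effect of injected noise into a Laplacian drift and a traceless fluctuation. Our probe $T[\eta,\eta']$ isolates that fluctuation.

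**Cubic forms.** The $\sqrt d$ approximation by random contraction, which underlies our white-noise probe, goes back to Khot and Naor [16]. The norm of a tensor can be approximated to within a small multiple of its Frobenius norm, in time exponential in the inverse accuracy [8]. Our second probe can be viewed as a randomized range finder [14] for the unfolded tensor.

## 3 Notation and Preliminaries

### 3.1 Notation

For a symmetric 3-tensor $T$, the contractions $T[v]$, $T[v,v']$ and $T[v,v',v'']$ are a matrix, a vector and a number. The norm $\|T\|=\max_{|u|=1}T[u,u,u]$ equals the norm of $T$ as a trilinear form. For a matrix, $H[u,u]=u^\top Hu$. The symbol $\tilde O$ hides absolute constants and powers of logarithms of the problem parameters, including $d$ and the failure probability.

### 3.2 Problem Setting

Let $f=\mathbb E_zf_z$. A *query* returns $f_z(w)$ and $\nabla f_z(w)$. A sample $z$ may be queried at several points, and arithmetic is exact.

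**Assumption 3.1.** We have $f(w_0)-\inf f\le\Delta$. Each $f_z$ is $C^3$ and satisfies
$$
\|\nabla^2f_z\|\le\ell,\qquad\|\nabla^3f_z(w)-\nabla^3f_z(w')\|\le L|w-w'|,\qquad\|\nabla^3f_z\|_F\le\varrho .
$$
One of the following models applies.

- **(S)** Samples are i.i.d. and $|\nabla f_z-\nabla f|\le\sigma$. We set $n=\infty$.
- **(F)** The sample $z$ is uniform on $n$ indices.
- **(E)** We query $f$ itself, and $n=1$.

The function $g(r)=\nabla^2f_z(w+ru)[u,u]$, for $|u|=1$, satisfies $2r|g'(0)|\le2\ell+Lr^2$. Optimizing over $r$ gives
$$
\|\nabla^3f_z\|\le\sqrt{2\ell L}.\tag{3}
$$
In particular a finite $\varrho$ always exists. The algorithm does not need to know it.

Put
$$
\lambda_0=(L\varepsilon^2)^{1/3},\qquad\omega(\lambda)=\min\{dL\lambda,\ \varrho\sqrt{L\lambda}\}.
$$

**Definition 3.2.** A point $w$ is *$\varepsilon$-third-order stationary* if
$$
|\nabla f(w)|\le\varepsilon,\qquad\nabla^2f(w)\succeq-\lambda_0I,\qquad t_\lambda(w)^2\le10^5\,\omega(\lambda)\quad\text{for all }\lambda\ge\lambda_0 .
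$$

**Remark 3.3 (Limits).** Suppose such points $w_j$ converge to $w$ while $\varepsilon_j\to0$. Let $u$ be a unit vector in $\ker\nabla^2f(w)$. Its component orthogonal to $S_\lambda(w_j)$ has norm at most $|\nabla^2f(w_j)u|/\lambda\to0$. Hence $\nabla^3f(w)[u,u,u]^2\le10^5\omega(\lambda)$ for every $\lambda>0$. So $w$ satisfies the exact third-order necessary condition.

For a scale $\lambda>0$ we write
$$
R_\lambda=\sqrt{\lambda/L},\qquad E_\lambda=\lambda R_\lambda^2=LR_\lambda^4,\qquad\kappa=\ell/\lambda .
$$
Note that $\lambda_0R_{\lambda_0}=\varepsilon$. With $H=\nabla^2f(w)$ and $T=\nabla^3f(w)$, Taylor's theorem gives
$$
\|\nabla^2f(w+v)-H-T[v]\|\le\tfrac L2|v|^2,\tag{4}
$$
$$
f(w+v)+f(w-v)-2f(w)\le H[v,v]+\tfrac L{12}|v|^4 .\tag{5}
$$
In particular,
$$
|u|=1,\ H[u,u]\le-\tfrac\lambda2\quad\Longrightarrow\quad\min_\pm f(w\pm R_\lambda u)\le f(w)-\tfrac5{24}E_\lambda .\tag{6}
$$

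### 3.3 Known subroutines

Define
$$
\mathcal C(\lambda)=\min\{n,\kappa^2\}^{3/4}\kappa^{1/2}.
$$
Then $\min\{n,\kappa^2\}\le\mathcal C(\lambda)\le\min\{\kappa^2,\sqrt n\,\kappa\}$. The first result below requires each $f_z$ to have a Lipschitz Hessian, which holds by (3).

**Theorem 3.4 (Curvature search [2]).** *For $\lambda\le\ell$ there is a procedure $\mathrm{Curv}(w,\lambda)$ that uses $\tilde O(\min\{\kappa^2,\,n+n^{3/4}\kappa^{1/2}\})=\tilde O(\mathcal C(\lambda))$ queries. With probability at least $1-p$, it either returns a unit vector $u$ with $\nabla^2f(w)[u,u]\le-\lambda/2$, or correctly reports that $\nabla^2f(w)\succeq-\lambda I$.*

**Theorem 3.5 (Linear systems [1, 12]).** *Let $M\succeq\lambda I$ be the average of $b$ symmetric matrices $M_i$ of norm at most $2\ell$. Given a vector $r$ and $\theta,p\in(0,1)$, accelerated SVRG finds $v$ with $|Mv-r|\le\theta|r|$, with probability at least $1-p$. It uses $\tilde O(b+b^{3/4}\kappa^{1/2})$ products with the $M_i$, with polylogarithmic dependence on $1/\theta$ and $1/p$.*

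We apply this with $M_i=\nabla^2f_{z_i}(w)+3\lambda I$. By (3), the quotient $h^{-1}(\nabla f_z(w+hv)-\nabla f_z(w))$ is within $h|v|^2\sqrt{\ell L}$ of $\nabla^2f_z(w)v$. The solver forms a prescribed number of linear combinations, with prescribed coefficients, of earlier vectors and products. Replacing products by quotients therefore changes its output by $O(h)$, with a constant determined by the parameters. For small enough $h$, Theorem 3.5 holds with two queries per product.

**Theorem 3.6 (Accelerated descent [6, Theorem 2 and its proof]).** *In model (E), let $\lambda_\gamma=(L\gamma^2)^{1/3}\le\ell/8$. From any $w$ one can find $w'$ with $|\nabla f(w')|\le\gamma$ and $f(w')\le f(w)$, in rounds of $\tilde O(\sqrt{\ell/\lambda_\gamma})$ queries. Every round except the last lowers $f$ by $\Omega(\lambda_\gamma^2/L)$.*

We also use the scalar and matrix Hoeffding inequalities [22] and Pinelis's inequality [19]. The latter states that a Euclidean martingale $X_k$ with $X_0=0$ and increments bounded by $c_i$ satisfies
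$$
\mathbb P\big(\max_k|X_k|\ge r\big)\le2\exp\Big(-\frac{r^2}{2\sum_ic_i^2}\Big).
$$

## 4 Main Results

### 4.1 Filtered noise

Fix a small $p>0$, and set $\gamma=\varepsilon/500$ and $s=\gamma/\ell$. A *$\lambda$-batch* $B$ consists of $\lceil C_1\kappa^2\log(2d/p)\rceil$ fresh samples, where $C_1$ is a large absolute constant. If $n$ is smaller than this, the batch consists of all $n$ indices. We write $f_B$ for the batch average.

**Probes.** Let $\eta,\eta'$ be independent standard Gaussian vectors. The *white probe* is $\zeta=\eta$. The *cubic probe* uses its own $\lambda$-batch $B'$:
$$
\zeta=\frac1{4h^2}\sum_{i,j\in\{-1,1\}}ij\,\nabla f_{B'}\big(w+h(i\eta+j\eta')\big),\qquad h=\frac{6R_\lambda}{(|\eta|+|\eta'|)^3}.
$$
Expand each gradient to second order. Only the mixed term survives the signed sum, so
$$
\big|\zeta-\nabla^3f_{B'}(w)[\eta,\eta']\big|\le\tfrac16Lh(|\eta|+|\eta'|)^3=\sqrt{L\lambda}.\tag{7}
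$$

**Trial at $(w,\lambda)$.**

1. Draw a $\lambda$-batch $B$, and let $M=\nabla^2f_B(w)+3\lambda I$.
2. Independently draw a probe $\zeta$. Stop if $\zeta=0$, and otherwise put $\hat\zeta=\zeta/|\zeta|$.
3. Use Theorem 3.5 to find $v$ with $Mv=\lambda R_\lambda(\hat\zeta+e)$, where $|e|\le\sqrt{\lambda/(2\ell)}$.
4. Run $\mathrm{Curv}(w+v,4\lambda)$ and $\mathrm{Curv}(w-v,4\lambda)$. Call the returned vectors, if any, $u_+$ and $u_-$.
5. Output the *candidates* $v$, $-v$, $v\pm2R_\lambda u_+$ and $-v\pm2R_\lambda u_-$.

**Test.** A candidate $y$ at scale $\lambda$ is *accepted* if a fresh $\lambda$-batch satisfies
$$
f_B(w+y)-f_B(w)-\nabla f_B(w)\cdot y\le-E_\lambda/10 .\tag{8}
$$

**Main loop.** Start at $w_0$, keep an estimate $g$ of $\nabla f(w)$, and repeat the following.

- *Descent.* While $|g|>2\gamma$, replace $w$ by $w-sg/|g|$.
- *Escape.* Run $\mathrm{Curv}(w,\lambda_0)$. If it returns $u$, test $\pm R_{\lambda_0}u$ at scale $\lambda_0$. Otherwise run $\lceil3\log(1/p)\rceil$ trials with each probe at each scale $\lambda=2^j\lambda_0\le\ell/4$, $j\ge0$, and test all candidates.
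- *Move or stop.* If a candidate $y$ was accepted, replace $w$ by $w+y$ for one such $y$. Otherwise return $w$.

**Gradient estimate.** In model (E), $g$ is exact and Theorem 3.6 replaces the descent stage.

In the other models, put $n_\varepsilon=n$ for (F) and $n_\varepsilon=1+\sigma^2/\varepsilon^2$ for (S). Every move is cut into the fewest pieces of length at most $s$. Consecutive pieces are grouped in blocks of $k_0=\lceil\sqrt{n_\varepsilon}\rceil$.

At the start of a block, $g$ is recomputed: exactly in (F), and from $\lceil C_1n_\varepsilon\log(2/p)\rceil$ samples in (S). After a piece from $w$ to $w'$, we add to $g$ the average of $\nabla f_z(w')-\nabla f_z(w)$ over $b_1=\lceil32k_0\log(2/p)\rceil$ fresh samples.

**Theorem 4.1 (Third-order stationarity at first-order cost).** *Let Assumption 3.1 hold, let $\lambda_0\le\min\{\ell/4,\sqrt{L\Delta}\}$, and let $\delta\in(0,1)$. For a suitable inverse-polynomial $p$, with probability at least $1-\delta$ the algorithm returns an $\varepsilon$-third-order stationary point within the following number of queries:*
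$$
\begin{aligned}
\text{(S)}\quad&\tilde O\Big(\frac{\ell\Delta\sigma}{\varepsilon^3}+\frac{\ell^2\Delta}{L^{1/3}\varepsilon^{8/3}}+\frac{\sigma^2}{\varepsilon^2}\Big),\\
\text{(F)}\quad&\tilde O\Big(n+\frac{\sqrt n\,\ell\Delta}{\varepsilon^2}\Big),\\
\text{(E)}\quad&\tilde O\Big(\frac{\ell^{1/2}L^{1/6}\Delta}{\varepsilon^{5/3}}\Big).
\end{aligned}
$$

**Remark 4.2 (Why all scales are used).** For $f=x^3$, a point $x>0$ with gradient $\varepsilon$ has curvature of order $\varepsilon^{1/2}\gg\lambda_0$. Its space $S_{\lambda_0}$ is trivial, so the single scale $\lambda_0$ would not detect the saddle.

*Proof of Theorem 4.1.* We control the sampling errors, then the progress, then the output, and finally the cost.

*Part 1: Failures.* We call each of the following events a *failure*. Given the past, and in the absence of earlier failures, each has probability at most $2p$.

(a) Curv or the linear solver gives a wrong answer. This is covered by Theorems 3.4 and 3.5.

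(b) In step 1 of a trial, $\|\nabla^2f_B(w)-\nabla^2f(w)\|>\lambda$. This is covered by the matrix Hoeffding inequality.

Trials run only after Curv has reported $\nabla^2f(w)\succeq-\lambda_0I$. Without failures we therefore have $M\succeq\lambda I$, so the solver applies and $|v|\le2R_\lambda$. Every candidate then satisfies $|y|\le4R_\lambda$.

(c) The left side of (8) differs from its mean by more than $E_\lambda/40$. Each summand is bounded by $\ell|y|^2/2\le8\kappa E_\lambda$, so Hoeffding's inequality applies.

(d) Within a block, $|g-\nabla f(w)|>\gamma$ at some time. The initial error exceeds $\gamma/2$ with probability at most $p$. The subsequent error is a martingale with at most $k_0b_1$ increments, each bounded by $2\ell s/b_1=2\gamma/b_1$. It reaches $\gamma/2$ with probability at most $2e^{-b_1/(32k_0)}\le p$.

*Part 2: Progress before the first failure.* A descent step lowers $f$ by at least
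$$
s(|g|-\gamma)-\tfrac12\ell s^2\ge\tfrac12\gamma s .
$$
During an escape stage $|\nabla f(w)|\le3\gamma$. Since $\varepsilon\le\lambda R_\lambda$, every candidate satisfies
$$
|\nabla f(w)\cdot y|\le12\gamma R_\lambda\le E_\lambda/40 .
$$
So the left side of (8) is within $E_\lambda/20$ of $f(w+y)-f(w)$. Consequently,
$$
\begin{gathered}
\text{an accepted candidate lowers }f\text{ by at least }E_\lambda/20,\\
\text{a candidate that lowers }f\text{ by at least }E_\lambda/5\text{ is accepted.}
\end{gathered}\tag{9}
$$
There are thus at most $1+20L\Delta/\lambda_0^2\le21L\Delta/\lambda_0^2$ escape stages.

Since $s\le R_\lambda$, an accepted move has at most $5R_\lambda/s$ pieces. Its average gain per piece is at least $\lambda R_\lambda s/100\ge\gamma s/2$. In models (S) and (F), the total number of pieces is therefore at most
$$
N=2\ell\Delta/\gamma^2 .
$$

*Part 3: The output.* We use the following lemma, whose proof is given after the present one. Let $C_0=160^2$.

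**Lemma 4.3 (One trial).** *Suppose $\lambda\le\ell/4$, $\nabla^2f(w)\succeq-\lambda I$ and $t_\lambda(w)^2>C_0\,\omega(\lambda)$. Then one of the two probes has the following property. With probability at least $0.3$, the trial contains a failure or outputs a candidate with $f(w+y)\le f(w)-E_\lambda/2$.*

Suppose the hypotheses hold at one of the scales of an escape stage. The probability that none of its trials has the stated outcome is at most $0.7^{3\log(1/p)}\le p$. Count this as a further kind of failure.

By Part 2, the number of occasions for a first failure is at most $\log(1/p)$ times a polynomial in the parameters. An inverse-polynomial $p$ makes the total failure probability at most $\delta$.

Assume no failure occurs, and let $w$ be the output. Then $|\nabla f(w)|\le3\gamma\le\varepsilon$. If $\mathrm{Curv}(w,\lambda_0)$ had returned a vector, (6) and (9) would have produced an accepted candidate. Hence $\nabla^2f(w)\succeq-\lambda_0I$. By Lemma 4.3 and (9), $t_\lambda(w)^2\le C_0\omega(\lambda)$ at every scale used.

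For $\lambda_0\le\lambda\le\ell/8$, choose a used scale $\lambda'\in[\lambda,2\lambda)$. Then
$$
t_\lambda^2\le t_{\lambda'}^2\le2C_0\,\omega(\lambda)\le10^5\omega(\lambda).
$$
For $\lambda>\ell/8$, inequality (3) gives $t_\lambda\le4\sqrt{L\lambda}$. Also $t_\lambda\le\varrho$, so $t_\lambda^2\le16\,\omega(\lambda)$. Thus $w$ satisfies Definition 3.2.

*Part 4: The number of queries.* A batch, a probe, a test, a linear solve and a curvature search each cost $\tilde O(\mathcal C(\lambda_0))$. All escape stages together cost $\tilde O(\mathcal C(\lambda_0)L\Delta/\lambda_0^2)$. Since $\lambda_0^3=L\varepsilon^2$, this is at most
$$
\tilde O\Big(\frac{\ell^2\Delta}{L^{1/3}\varepsilon^{8/3}}\Big),\qquad\tilde O\Big(\frac{\sqrt n\,\ell\Delta}{\varepsilon^2}\Big),\qquad\tilde O\Big(\frac{\ell^{1/2}L^{1/6}\Delta}{\varepsilon^{5/3}}\Big)
$$
in models (S), (F) and (E) respectively.

In (S) and (F), maintaining $g$ costs $\tilde O(n_\varepsilon+N\sqrt{n_\varepsilon})$. In (S), the contribution $\ell\Delta/\varepsilon^2$ to this is dominated by the escape cost, because $\ell\ge\lambda_0$.

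In (E), the calls to Theorem 3.6 use $O(L\Delta/\lambda_0^2)$ rounds in total, each costing $\tilde O(\sqrt{\ell/\lambda_0})$. Adding these costs proves the theorem. ∎

*Proof of Lemma 4.3.* Write $R=R_\lambda$, $E=E_\lambda$, $t=t_\lambda(w)$, $H=\nabla^2f(w)$ and $T=\nabla^3f(w)$. Condition on the batch in step 1. We may assume $\|\nabla^2f_B(w)-H\|\le\lambda$, since otherwise the trial contains a failure.

Choose a unit vector $u\in S_\lambda(w)$ with $T[u,u,u]=t$, and put
$$
\Psi=\lambda M^{-1},\qquad a=T[u,u],\qquad\psi=\Psi a .
$$
We have $0\prec\Psi\preceq I$. The eigenvalues of $H$ on $S_\lambda$ lie in $[-\lambda,\lambda]$, so $|Mu|\le5\lambda$. From $t=a\cdot u=\psi\cdot Mu/\lambda$ and $\Psi\succeq\Psi^2$ we obtain
$$
|\psi|\ge t/5,\qquad a\cdot\psi\ge|\psi|^2 .\tag{10}
$$
We show that a good candidate is produced whenever
$$
|\psi\cdot\hat\zeta|>8\sqrt{L\lambda},\tag{11}
$$
and then that one of the probes satisfies (11) with probability at least $0.3$.

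*Step 1: Condition (11) suffices.* Assume (11) and no failure. Then $v=R\Psi(\hat\zeta+e)$ and $|v|\le2R$. Since $H\preceq M-2\lambda I$,
$$
H[v,v]\le2\lambda R|v|-2\lambda|v|^2\le E/2 .
$$
By (5),
$$
f(w+v)+f(w-v)-2f(w)\le\tfrac12E+\tfrac43E\le2E .
$$
If $v$ or $-v$ lowers $f$ by $E/2$, we are done. Otherwise both values $f(w\pm v)$ are at most $f(w)+\frac52E$.

By (3), $R|\psi||e|\le R\sqrt{L\lambda}=\lambda$. Hence (11) gives $|a\cdot v|>7\lambda$. By (4),
$$
\nabla^2f(w\pm v)[u,u]\le\lambda\pm a\cdot v+2\lambda,
$$
which is below $-4\lambda$ for one of the signs. For that sign, Curv returns a vector. Apply (6) at scale $4\lambda$, where $R_{4\lambda}=2R$ and $E_{4\lambda}=16E$. One candidate has value at most
$$
f(w)+\tfrac52E-\tfrac{10}3E\le f(w)-\tfrac12E .
$$

*Step 2: The white probe, when $t^2>C_0\,dL\lambda$.* A standard normal variable has modulus at least $1/2$ with probability greater than $0.617$. By Markov's inequality, $|\eta|>2\sqrt d$ has probability at most $1/4$. So with probability greater than $0.3$,
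$$
|\psi\cdot\hat\zeta|\ge\frac{|\psi|}{4\sqrt d}\ge\frac t{20\sqrt d}>8\sqrt{L\lambda}.
$$

*Step 3: The cubic probe, when $t^2>C_0\,\varrho\sqrt{L\lambda}$.* Since $t\le\varrho$, we have $t>C_0\sqrt{L\lambda}$. Put
$$
\hat T=\nabla^3f_{B'}(w),\qquad\hat\psi=\psi/|\psi|,\qquad A=\hat T[\hat\psi].
$$
By (10), the mean of $A[u,u]$ over $B'$ is $a\cdot\hat\psi\ge t/5$. Its variance is zero for a full batch. Otherwise, by (3), it is at most $2\ell L/|B'|\le2L\lambda$. Chebyshev's inequality shows that $\|A\|\ge t/10$, except with probability at most $200L\lambda/t^2<10^{-5}$.

Condition on such a batch, and let $e_A$ be a unit eigenvector of $A$ whose eigenvalue has modulus $\|A\|$. Given $\eta'$, the number $\hat\psi\cdot\hat T[\eta,\eta']=\eta^\top A\eta'$ is centred Gaussian, with standard deviation
$$
|A\eta'|\ge\|A\|\,|e_A\cdot\eta'| .
$$
Its modulus is therefore at least $t/40$ with probability at least $0.617^2>0.38$.

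Moreover $\mathbb E|\hat T[\eta,\eta']|^2=\|\hat T\|_F^2\le\varrho^2$. Hence $|\hat T[\eta,\eta']|\le4\varrho$, except with probability at most $1/16$.

All these bounds hold together with probability greater than $0.3$. In that case (7) gives $|\hat\psi\cdot\zeta|\ge t/50$ and $|\zeta|\le5\varrho$, so
$$
|\psi\cdot\hat\zeta|\ge\frac t5\cdot\frac t{250\varrho}>8\sqrt{L\lambda}.
$$
The hypothesis $t^2>C_0\omega(\lambda)$ places us in Step 2 or Step 3. ∎

### 4.2 Persistent noise

Let $d=m+1\ge2$, and let $q$ and $P$ be as in (2). Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. With $r=x^2+q$, define
$$
f=\chi(r)P+40\,(1-\chi(r))\,r .\tag{12}
$$

**Theorem 4.4 (Exponential trapping).** *There are absolute constants $\ell,L,\varrho,\bar q,\varepsilon_0,c>0$ with the following properties.*

1. *The function (12) satisfies the derivative bounds of Assumption 3.1. Its only critical points are a third-order saddle at the origin and a global minimizer of value $-1/12$.*
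2. *Let $w_0$ satisfy $\bar q/8\le q\le\bar q/2$ and $|x|\le q/2$. Let $\alpha_k\in(0,1]$ and $\tau_k>0$ be deterministic, with $\tau_k$ nonincreasing and $m\tau_0\le\bar q^3/16$. Then for every $N$, with probability at least $1-4(N+1)e^{-cm}$, all iterates $w_0,\dots,w_N$ of (1) satisfy $f(w_k)\ge0$, and none of them is $\varepsilon$-third-order stationary for any $\varepsilon\le\varepsilon_0$.*

**Remark 4.5 (Comparison).** From the same starting points, Theorem 4.1 finds an $\varepsilon$-third-order stationary point in $\operatorname{polylog}(d)$ queries, for each small fixed $\varepsilon$. For such $\varepsilon$, the temperature bound covers the regime $d\tau\lesssim\varepsilon^2/\ell$ of [15]. Some bound of this kind is natural, because on $|w|^2/2$ the stationary law of (1) has $\mathbb E|\nabla f|^2\ge d\tau$.

*Proof of Theorem 4.4.*

*Part 1: The landscape.* We have $|\nabla q|\le2\sqrt q$, $\|\nabla^2q\|_F=2$ and $\nabla^3q=0$. On $\{r\le5\}$, the chain rule expresses each derivative of $f$ of order at most four as a bounded number of tensor products of $\nabla x$, $\nabla q$ and $\nabla^2q$, with bounded coefficients. On $\{r\ge5\}$, $f$ is quadratic with Hessian of norm at most $80$. This gives $\ell$, $L$ and $\varrho$ independent of $m$.

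For $r\ge4$,
$$
w\cdot\nabla P=x^3+x^4+4qx^2+6q^3>0,
$$
since either $|x|>1$ or $q\ge3$. Also $P\le40r$ for $4\le r\le5$. Hence $w\cdot\nabla f>0$ for $r\ge4$.

For $r<4$, the vector $\nabla_yf=2m^{-1/2}(x^2+3q^2)y$ vanishes only at $y=0$, and there $\partial_xf=x^2+x^3$. So the critical points are $0$ and $(-1,0)$. At $0$ the Hessian vanishes and $\partial_x^3f=2$. By coercivity, $(-1,0)$ is the global minimizer.

*Part 2: The trap.* Let $\bar q\le1/64$, and define
$$
b_k=(m\tau_k/256)^{1/3},\qquad\theta_k=2^{-11}m/b_k,\qquad\mathcal T_k=\{|x|\le q,\ b_k\le q\le\bar q\}.
$$
The sets $\mathcal T_k$ increase with $k$, and $b_0\le\bar q/16$.

On $\mathcal T_k$ we have $f=P\ge0$. Direct differentiation gives $\|\nabla^2f\|\le6\bar q$ and $\partial_x^3f\ge1$, so $t_{6\bar q}\ge1$. Fix $\bar q$ so small that $10^5\varrho\sqrt{6L\bar q}<1$, and then $\varepsilon_0$ so small that $(L\varepsilon_0^2)^{1/3}\le6\bar q$. No point of $\mathcal T_k$ is then $\varepsilon$-third-order stationary for $\varepsilon\le\varepsilon_0$.

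*Part 3: The exit probability.* Put
$$
V_k=e^{-\theta_k(q-b_k)}+e^{-\theta_k(q+x)}+e^{-\theta_k(q-x)}+e^{m(q-\bar q)},\qquad c=\min\{2^{-13},\bar q/4\}.
$$
Then $V_k\ge1$ outside $\mathcal T_k$, and $V_0(w_0)\le4e^{-cm}$. Since $\theta_k$ is nondecreasing and $\theta_kb_k$ is constant, $V_{k+1}\le V_k$ on $\mathcal T_k$. The one-step estimate below is proved afterwards.

**Lemma 4.6.** *If $w_k\in\mathcal T_k$, then $\mathbb E[V_k(w_{k+1})\mid w_k]\le V_k(w_k)+4e^{-cm}$.*

Let $A_k$ be the event that $w_{j+1}\in\mathcal T_j$ for all $j<k$, and let $\mu_k=\mathbb E[V_k(w_k)\mathbf 1_{A_k}]$. The properties above give
$$
\mu_{k+1}+\mathbb P(A_k\setminus A_{k+1})\le\mathbb E[V_k(w_{k+1})\mathbf 1_{A_k}]\le\mu_k+4e^{-cm}.
$$
Summing over $k<N$ yields $\mathbb P(A_N^c)\le4(N+1)e^{-cm}$. ∎

*Proof of Lemma 4.6.* Drop the index $k$ and put $\alpha'=\alpha/\sqrt m\le\alpha$. Note that $m\tau=256b^3$ and $\tau\theta=b^2/8$. Write $x^+,q^+$ for the values after the gradient step, and $x',q'$ for those after the noise is added.

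We have $x^+=(1-\alpha\mu)x$ with $\mu=2q+x+x^2\in[q,4q]$. Also $q^+=(1-2\alpha'(x^2+3q^2))^2q$, so
$$
q-16\alpha'q^3\le q^+\le q-6\alpha'q^3 .
$$
For any $a$ with $\nu:=4\alpha'\tau a>-1$, Gaussian integration gives
$$
\mathbb Ee^{-aq'}=(1+\nu)^{-m/2}\exp\Big(-\frac{aq^+}{1+\nu}\Big).\tag{13}
$$

*First term.* Take $a=\theta$, so that $0\le\nu\le1$. Using $\log(1+\nu)\ge\nu/2$ and $(1+\nu)^{-1}\ge1-\nu$, we get $\mathbb Ee^{-\theta q'}\le e^{-\theta D}$ with
$$
D=q+\alpha'\big(256b^3-16q^3-\tfrac12b^2q\big)\ge q-17\alpha q^3 .
$$
If $q\le2b$, then $D\ge q$, and the first term does not increase in expectation. If $q>2b$, then $D\ge\frac32b$, and its expectation is at most $e^{-\theta b/2}\le e^{-cm}$.

*Second and third terms.* Given $w_k$, the variables $x'$ and $q'$ are independent. Hence $\mathbb Ee^{-\theta(q'\pm x')}\le e^{-\theta D_\pm}$ with
$$
D_\pm=D\pm x^+-\tfrac18\alpha b^2\ge q\pm x^+-\tfrac12\alpha q^2 .
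$$
If $\pm x\le-q/2$, then $\pm x^+\ge\pm x+\frac12\alpha q^2$. So $D_\pm\ge q\pm x$, and the term does not increase. Otherwise $\pm x^+\ge-q/2$. So $D_\pm\ge b/4$, and the expectation is at most $e^{-cm}$.

*Fourth term.* Take $a=-m$ in (13). Then $|\nu|=4\alpha'm\tau\le1/2$, and
$$
\mathbb Ee^{mq'}\le\exp\big(m(q-6\alpha'q^3+5\alpha'm\tau)\big).
$$
Recall that $m\tau\le\bar q^3/16$. If $q\ge\bar q/2$, the right side is at most $e^{mq}$. Otherwise it is at most $e^{3m\bar q/4}$, and the fourth term has expectation at most $e^{-cm}$. Adding the four bounds proves the lemma. ∎

## 5 Examples

### 5.1 Multi-index losses

Let $f_z(W)=\phi(Wx,y)$, where $W\in\mathbb R^{r\times D}$, $z=(x,y)$ and $|x|\le1$. Assume that $\phi$ and its first four derivatives in the first argument are bounded.

The map $W\mapsto Wx$ is a contraction. Composing with it increases neither the operator norm nor the Frobenius norm of a derivative. Hence $\ell,L,\varrho,\sigma$ and $\Delta$ can be chosen independently of $D$, and Theorem 4.1 gives the following.

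**Corollary 5.1.** *For such a loss, $\tilde O(\varepsilon^{-3})$ stochastic queries yield, with high probability, a point with*
$$
|\nabla f|\le\varepsilon,\qquad\nabla^2f\succeq-O(\varepsilon^{2/3})I,\qquad t_\lambda=O(\lambda^{1/4})\quad\text{for all }\lambda\ge\lambda_0 .
$$
*The constants depend only on $\phi$. The input dimension $D$ enters only through logarithms in the query count.*

### 5.2 Two-layer networks

The corollary covers
$$
f(W)=\tfrac12\,\mathbb E\Big(\sum_{j=1}^r\tanh(w_j\cdot x)-y\Big)^2
$$
with bounded labels. Third-order saddles do occur here.

Suppose $r\ge3$ and $\mathbb E[yx]=0$. Then $W=0$ is critical, with Hessian form $\mathbb E(\sum_jw_j\cdot x)^2\ge0$. Along the flat direction $W=h\,(e,e,-2e,0,\dots,0)$,
$$
f(W)-f(0)=-2h^3\,\mathbb E[y\,(e\cdot x)^3]+O(h^4).
$$
So the origin is a third-order saddle whenever $\mathbb E[y\,x^{\otimes3}]\ne0$.

## 6 Discussion and outlook

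### 6.1 The tolerance

By Taylor's theorem, a global minimizer satisfies $t_\lambda^2\le3L\lambda$, which is stronger than our guarantee. Proposition A.1 shows that the gap reflects a real obstacle. When $t_\lambda^2$ is below $\omega(\lambda)$ by a factor $\Theta$, finding any better point can take $\Omega(\Theta)$ queries. This statement concerns one escape. We do not prove a lower bound on the total counts in Theorem 4.1.

### 6.2 Simpler algorithms

Our method has inner loops and uses small difference quotients. We have not shown that a single-loop iteration attains the same bounds. Theorem 4.4 excludes small constant or decreasing isotropic noise, but it makes no claim about increasing or intermittent noise.

## Appendix A: Auxiliary results

**Proposition A.1.** *There are absolute constants $c,C>0$ with the following property. For $A\ge3$ and $d\ge CA^2$ there is a random symmetric tensor $T$ that satisfies $\|T\|\ge A-1$ and $\|T\|_F\le2d$ with probability at least $1-e^{-d}$. Any randomized algorithm that makes at most $cd/A^2$ queries to*
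$$
f(x)=\tfrac12|x|^2+\tfrac16T[x,x,x]+\tfrac1{24}|x|^4
$$
*outputs a point with $f(x)<0$ with probability at most $1/10$.*

At the origin of this example $\lambda=L=1$. With $\varrho$ replaced by the bound on $\|T\|_F$, both entries of $\omega(1)$ are of order $d$. Adding decoupled quadratic coordinates enlarges the dimension without changing $\|T\|_F$, so the conclusion also applies when the second entry is the smaller one.

*Proof.* We use a truncated likelihood argument in the style of [21]. Let $G$ be a standard Gaussian element of the space of symmetric 3-tensors, and let $u$ be an independent uniform unit vector. A net argument gives an absolute $C_2\ge1$ such that $\|G\|\le C_2\sqrt d$ with probability at least $1-e^{-d}$. Put
$$
T=Au^{\otimes3}+\frac G{C_2\sqrt d},\qquad\beta=C_2A\sqrt d,\qquad s_*=\frac1{24C_2^2A^2}.
$$
On that event both norm bounds hold. Moreover $f(x)<0$ forces $|T[\hat x,\hat x,\hat x]|>\sqrt3$ for $\hat x=x/|x|$, and hence $(u\cdot\hat x)^2>s_*$.

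Fix the algorithm's randomness and count its output as a final query. Let $V_i$ be the span of the first $i$ queries, and let $s_i$ be the squared norm of the projection of $u$ onto $V_i$.

After query $i$, reveal $T[v,v']$ for all $v,v'\in V_i$. This determines the answers to the queries. It amounts to revealing an orthogonal projection $\Pi_iT$, and
$$
\|\Pi_iu^{\otimes3}\|_F^2=s_i^3+3s_i^2(1-s_i)\le3s_i^2 .
$$

Let $\mathbb P_0$ be the law under which the spike is omitted from $T$, so that $u$ is independent of the transcript. Each newly revealed component is conditionally Gaussian. Given $u$, the likelihood ratio after $i$ queries is therefore
$$
\Lambda_i(\beta)=\exp\Big(\beta\langle\Pi_iu^{\otimes3},G\rangle-\tfrac12\beta^2\|\Pi_iu^{\otimes3}\|_F^2\Big).
$$
Since $\mathbb E_0\Lambda_i(2\beta)=1$, we have $\mathbb E_0[\Lambda_i(\beta)^2\mathbf 1_{s_i\le s_*}]\le e^{3\beta^2s_*^2}$.

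Put $k=ds_*/16$. For $i\le k$, concentration on the sphere gives $\mathbb P_0(s_i>s_*)\le C_3e^{-4k}$ with an absolute $C_3$. The space $V_i$ is determined by the first $i-1$ answers. The Cauchy–Schwarz inequality and the identity $\frac32\beta^2s_*^2=k$ yield
$$
\mathbb P(s_{i-1}\le s_*<s_i)\le e^{k}\big(C_3e^{-4k}\big)^{1/2}=\sqrt{C_3}\,e^{-k}.
$$
For small $c$ and large $C$, there are at most $k$ queries including the output. The success probability is then at most $e^{-d}+\sqrt{C_3}\,ke^{-k}\le1/10$. ∎
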